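# ONE HALF IS THE BEST FIXED EXPONENT FOR $\ell_p$ RECONSTRUCTION FROM GAUSSIAN MEASUREMENTS WITH DENSE GAUSSIAN CORRUPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constant factors, how many of $m$ Gaussian measurements must be exact for global $\ell_p$ minimization, $0<p<1$, to recover all $s$-sparse signals in $\mathbb R^n$ when the other measurements carry i.i.d. Gaussian errors. Let $s\ge2$ and $D=s\log(en/s)\ge\log m$, and let $m/D$ be large. For fixed $p\neq1/2$ the answer is $D(m/D)^{\kappa(p)}$, where $\kappa(p)=\max\{p/2,(1-p)/(3-2p)\}$. For $p=1/2$ it is $m^{1/4}D^{3/4}\log^{3/4}(m/D)$. Thus $1/2$ beats every other fixed exponent by a power of $m/D$. We also prove that order $m^{1/4}D^{3/4}$ is necessary for a whole class of power-like losses, convex or not, combined with any penalty that is smallest at zero. We construct a loss in this class that attains the bound when the error variance is known.

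**Index Terms**— Compressed sensing, Dense error correction, Nonconvex optimization, Lower bounds

## 1. INTRODUCTION

In compressed sensing with corruptions, an $s$-sparse signal $x\in\mathbb R^n$ is observed through $y=Ax+f\in\mathbb R^m$, and the support of the error $f$ is unknown. Filipović [1] proposed to estimate $x$ by solving

$$\min_{\hat x}\ \|\hat x\|_p^p+\lambda\|y-A\hat x\|_p^p,\qquad 0<p\le1,\quad\lambda>0. \tag{1}$$

The theorems of [1] allow a small fraction of corrupted measurements. Its experiments go much further: they use Gaussian $A$, Gaussian errors on up to 90 percent of the measurements, and $p=0.5$. The paper also remarks that the technique giving better bounds for smaller $p$ in the uncorrupted case [2] does not seem to carry over. This raises two questions. How close to 100 percent can the corruption be, and does a smaller $p$ help?

We answer both in the model of those experiments, without column normalization. The entries of $A$ are i.i.d. $N(0,1)$, and its rows are denoted by $a_i$. The vector $f$ vanishes on a fixed, unknown set of $k$ *clean* indexes. Its other entries are i.i.d. $N(0,\sigma^2)$ and independent of $A$. Throughout,

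$$2\le s\le n,\qquad D=s\log(en/s),\qquad \theta=D/m\le\theta_0,$$

where $\theta_0$ is a small absolute constant.

Let $p<1$ be fixed, $D\ge\log m$, and $m/D$ large. We show that the number of clean measurements needed for (1), with the best $\lambda$, to recover all $s$-sparse signals with high probability has the order

$$\begin{cases}D\,(m/D)^{(1-p)/(3-2p)},&0<p<1/2,\\ D\,(m/D)^{1/4}\log^{3/4}(m/D),&p=1/2,\\ D\,(m/D)^{p/2},&1/2<p<1.\end{cases}\tag{2}$$

The lower bound also covers $p=1$. As $p$ decreases from $1$, the power of $m/D$ falls from $1/2$ to $1/4$ and then rises again towards $1/3$. The exponent used in the experiments of [1] is therefore the unique best fixed one.

We then ask whether a different objective could do better, and consider

$$\min_{\hat x}\ P(\hat x)+\lambda\sum_{i=1}^m\rho(y_i-\langle a_i,\hat x\rangle). \tag{3}$$

Here a *penalty* is any $P:\mathbb R^n\to[0,\infty]$ that vanishes at $0$ and is finite on $s$-sparse vectors. For every penalty, and every loss $\rho$ of Definition 1 with index bounded below, order $m^{1/4}D^{3/4}$ clean measurements are necessary. A sum of two powers attains this order. Program (1) can go below it only if $p=o((D/m)^{1/12})$.

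### 1.1. Previous work

For $p=1$, Li [3] proved recovery with a constant fraction of corruptions. Papers [4, 5] showed that $\ell_1$ minimization tolerates a fraction close to one under random error models, and [6] gave bounds for convex programs in terms of Gaussian widths.

In [7], $\ell_p$ decoding was studied for tall Gaussian matrices and errors that may depend on $A$; see also [8]. For arbitrary errors, the tolerable fraction increases from $0.239$ to $1/2$ as $p$ decreases from $1$ to $0$. For fixed support and signs it is $2/3$ for all $p<1$, against $1$ for $p=1$. Neither model has a best exponent strictly between $0$ and $1$.

The closest work is that of Compton and Schramm [9], whose *planted linear regression* is our model with $s=n$. In our notation, they show that convex M-estimators fail for $k\ll\sqrt{mn}$. They give a polynomial-time algorithm for $k$ above $m^{1/4}n^{3/4}$ times logarithmic factors, and a statistical query lower bound as evidence of computational hardness below $m^{1/4}n^{3/4}$. Neither lower bound applies to global minimizers of nonconvex objectives. We show that the same quantity limits such minimizers unconditionally, within our class of losses and at every sparsity $s\ge2$.

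In fixed dimension and without clean observations, the convergence rate of $L_p$ regression is known to change at $p=1/2$; see Lai and Lee [10, 11]. Our scale $t_p$ below is the high-dimensional counterpart of that rate. To our knowledge, the thresholds (2) and the lower bound for nonconvex losses are new.

The proofs use standard tools: Gaussian conditioning, chaining, entropy estimates for $\ell_p$ balls of the kind in [12], and the block decomposition used in [1, 2]. Our estimate for the clean rows is a form of the restricted $p$-isometry property of [2].

### 1.2. Organization of the paper

Section 2 proves the lower bounds, and Section 3 the matching upper bounds. Section 4 compares exponents, including those that tend to zero. Section 5 concludes.

## 2. NECESSARY CONDITIONS

By rescaling we take $\sigma=1$. In this section $c,C,c_0,c_1,\dots$ are positive absolute constants, and $c,C$ may change from line to line.

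**Definition 1.** An even continuous function $\rho$ with $\rho(0)=0$ is an *admissible loss* if it has a continuous derivative $\psi>0$ on $(0,\infty)$ such that $u\psi(u)$ is nondecreasing and $\psi(u)/u$ is nonincreasing. Its *index* is $\alpha(\rho)=\inf_{u>0}u\psi(u)/\rho(u)$.

For $0<p\le2$, both $|u|^p$ and the smoothed loss $(u^2+\epsilon)^{p/2}-\epsilon^{p/2}$ of iteratively reweighted least squares [13] are admissible with index $p$. The Huber loss and positive combinations of admissible losses are admissible too. Bounded losses are not. The loss may depend on $m,n,s,k,\sigma$, but not on the data.

**Definition 2.** For $0<p\le1$, let $v(t)=\int_t^2u^{2p-2}du$. For $0<d\le m$, let $t_p(d)$ be the unique solution in $(0,1]$ of $mt^2=d\,v(t)$, and put

$$K_p(d)=p\,m\,t_p(d)^{2-p}.$$

For fixed $p$, the function $v(t)$ has order $t^{2p-1}$, $\log(2/t)$ or $1$ according as $p<1/2$, $p=1/2$ or $p>1/2$. Hence $K_p(D)$ has the order (2). Since $v$ decreases, $K_p(\Lambda d)\le\Lambda K_p(d)$ for $\Lambda\ge1$. Integration over $[1,2]$ and over $[t,2t]$ gives

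$$v(t)\ge\tfrac12\max\{1,t^{2p-1}\}\quad(0<t\le1),\qquad\text{so}\qquad K_p(D)\ge\tfrac p2D\,\theta^{-\kappa(p)}. \tag{4}$$

**Theorem 1.** *Let $\rho$ be admissible, and suppose that either*

*(i) $\rho(u)=|u|^p$ with $0<p\le1$, and $k\le cK_p(D)$; or*

*(ii) $k\le c\,\alpha(\rho)\,m^{1/4}D^{3/4}$.*

*Then, with probability at least $1-C/D$, there is an $s$-sparse signal $x$, depending on $(A,f)$, that is not a minimizer of (3) for any penalty $P$ and any $\lambda>0$.*

The theorem concerns the change in loss caused by replacing $x$ with $x-h$:

$$L_\rho(h)=\sum_{i=1}^m\big[\rho(f_i+\langle a_i,h\rangle)-\rho(f_i)\big].$$

We first record some consequences of Definition 1. Put $\chi(u)=u\psi(u)$. Then $\chi(\Lambda u)\le\Lambda^2\chi(u)$ for $\Lambda\ge1$. Also $\chi\le2\rho$, so $\rho(u)/u^2$ is nonincreasing and $\alpha(\rho)\le2$. Since $\chi$ is nondecreasing,

$$|\rho(a)-\rho(b)|\le\chi(\max\{|a|,|b|\})\,\big|\log|a/b|\big|\qquad(ab\ne0). \tag{5}$$

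For $0<t\le1/4$, let $V=\int_{2t}^1\psi(u)^2du$. The function $\psi$ varies by a factor of at most $2$ on each interval $[u,2u]$. Integrating over $[2u,4u]$ if $u\le1/4$, and over $[1/2,1]$ otherwise, we get

$$u\,\psi(u)^2\le CV\qquad(t\le u\le1). \tag{6}$$

**Lemma 1.** *Let $U=-U$ be a compact connected set of unit vectors with $\mathbb E\max_{u\in U}\langle z,u\rangle\ge\sqrt d$ for $z\sim N(0,I_n)$. Let $k\le m/2$, $0<d/m\le t\le1/4$, and $Q=t\sqrt{mdV}$. If*

$$k\rho(t)+mt^2\psi(1)\le c_0Q, \tag{7}$$

*then, with probability at least $1-C/d$, some $u\in U$ satisfies $L_\rho(tu)<0$.*

*Proof.* We construct $u$ so that $Au$ is an independent Gaussian vector plus a prescribed drift that pulls the errors towards zero. Define

$$w_i=b\,\mathrm{sign}(f_i)\,\psi(|f_i|)\ \text{ if }2t\le|f_i|\le1,\qquad w_i=0\ \text{ otherwise},$$

where $b=c_1\sqrt{d/(mV)}$. For small $c_1$, (6) and $t\ge d/m$ give $|w_i|\le1$. Moreover,

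$$\mathrm{Var}\,\|w\|_2^2\le\mathbb E\|w\|_2^2\le c_1^2d\le d/32.$$

*The coupling.* Let $\bar w=w/\|w\|_2$, or a fixed unit vector if $w=0$. Put $z=A^T\bar w$ and $A_\perp=(I-\bar w\bar w^T)A$. Given $f$, these are independent, and $z\sim N(0,I_n)$. Let $\gamma\sim N(0,1)$ be independent of $(A,f)$.

The set $\{\langle z,u\rangle:u\in U\}$ is an interval $[-W,W]$. Since $W$ is a 1-Lipschitz function of $z$, its variance is at most $1$ by the Gaussian Poincaré inequality [14]. By Chebyshev's inequality, the event

$$\mathcal E=\{W\ge\sqrt d/2,\ \ |\gamma|\le\sqrt d/4,\ \ \|w\|_2\le\sqrt d/4\}$$

has probability at least $1-C/d$. On $\mathcal E$, choose $u\in U$ as a measurable function of $(f,z,\gamma)$ with $\langle z,u\rangle=\gamma-\|w\|_2$. Off $\mathcal E$, take a fixed $u\in U$.

Set $g=\gamma\bar w+A_\perp u$. Given $(f,z,\gamma)$, the vector $A_\perp u$ has law $N(0,I-\bar w\bar w^T)$. Therefore $g\sim N(0,I_m)$, independently of $f$. On $\mathcal E$ we have $Au=g-w$, and so

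$$L_\rho(tu)=\sum_iX_i,\qquad X_i=\rho(f_i+t(g_i-w_i))-\rho(f_i).$$

The variables $X_i$ are defined on the whole probability space and are independent. It suffices to show that their sum is negative with probability at least $1-C/d$.

*The mean.* For a clean row, $\mathbb EX_i=\mathbb E\rho(tg_i)\le2\rho(t)$. For a corrupted row, put $G(r)=\mathbb E\rho(r+tg_i)$. Since $f_i+tg_i$ has the law of $\sqrt{1+t^2}f_i$, (5) gives

$$\mathbb E[G(f_i)-\rho(f_i)]\le t^2\,\mathbb E\chi(|f_i|)\le2t^2\psi(1).$$

Let $\varphi_t$ be the $N(0,t^2)$ density. For $r\ge t$,

$$G'(r)=\int_0^\infty\psi(a)[\varphi_t(r-a)-\varphi_t(r+a)]\,da\ge c\psi(r),$$

because the integrand is nonnegative and is at least $c\psi(r)/t$ on $[r,r+t]$. The function $G$ is even, and $t|w_i|\le t\le|f_i|/2$ whenever $w_i\ne0$. Hence $\mathbb E[G(f_i-tw_i)-G(f_i)]\le-ctbV$. At least $m/2$ rows are corrupted, so

$$\sum_i\mathbb EX_i\le2k\rho(t)+2mt^2\psi(1)-c_2Q\le-c_2Q/2, \tag{8}$$

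where we have chosen $c_0=c_2/4$.

*The variance.* For real $\zeta$ and fixed $|a|\le1$, we claim that

$$\big\|\log|1+\zeta(g_i-a)|\big\|_{L^4}\le C\log(1+|\zeta|). \tag{9}$$

For $\zeta\ne0$ the logarithm equals $\log|\zeta|+\log|g_i-a+1/\zeta|$, whose $L^8$ norm is at most $C(1+|\log|\zeta||)$. This proves (9) for $|\zeta|\ge1/4$. For smaller $|\zeta|$, the logarithm has modulus at most $2|\zeta||g_i-a|$ outside an event of probability at most $2e^{-1/(32\zeta^2)}$. The Cauchy–Schwarz inequality handles that event.

For a corrupted row, let $M=\max\{t,|f_i|\}$. By (5),

$$|X_i|\le(2+|g_i|)^2\chi(M)\,\big|\log|1+(t/f_i)(g_i-w_i)|\big|.$$

By (9), $\mathbb E[X_i^2\mid f_i]\le C\chi(M)^2\log^2(1+t/|f_i|)$. Integrating, and using (6) together with $\psi(r)\le r\psi(1)$ for $r\ge1$, we obtain

$$\mathbb EX_i^2\le Ct^2\Big(t\psi(t)^2+\int_t^1\psi^2+\psi(1)^2\Big)\le Ct^2V.$$

The corrupted rows thus contribute at most $Cmt^2V=CQ^2/d$ to the variance.

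For a clean row, (5) gives $\mathrm{Var}\,X_i\le\mathbb E(\rho(tg_i)-\rho(t))^2\le C\chi(t)^2$. By (7), $k\chi(t)\le2c_0Q$. By (6), $\chi(t)\le C\sqrt{tV}\le CQ/d$. So the clean rows also contribute at most $CQ^2/d$. Chebyshev's inequality and (8) finish the proof. $\square$

*Proof of Theorem 1.* Let $U$ be the set of $s$-sparse unit vectors, which is connected because $s\ge2$. Taking the largest $|z_j|$ in each of $s$ disjoint groups of $\lfloor n/s\rfloor$ coordinates shows that we may use $d=c_3D$, with $c_3\le1$. We choose a small constant $\epsilon\le1/4$ first, and then $c$ and $\theta_0$. In both cases $k\le m/2$.

In case (i), let $t_*=t_p(d)$ and $t=\epsilon t_*$. By (4), $t\ge\epsilon\sqrt{d/(2m)}\ge d/m$. Also

$$V\ge p^2\int_{t_*/2}^1u^{2p-2}du\ge p^2v(t_*)/2,$$

so $Q\ge\epsilon pmt_*^2/2$. On the other hand, $mt^2\psi(1)=\epsilon^2pmt_*^2$ and $k\rho(t)\le(c/c_3)pmt_*^2$. Hence (7) holds.

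In case (ii), let $t=\epsilon\sqrt{d/m}\ge d/m$, so that $Q=\epsilon d\sqrt V$. By (6), $mt^2\psi(1)\le C\epsilon Q$ and

$$k\rho(t)\le c\,m^{1/4}D^{3/4}\chi(t)\le Cc\,m^{1/4}D^{3/4}\sqrt{tV}\le Cc\,D\sqrt V.$$

Again (7) holds.

Lemma 1 now gives an $s$-sparse $x$ with $L_\rho(x)<0$. For this signal, $\hat x=0$ has strictly smaller loss than $\hat x=x$, and no larger penalty. $\square$

The signal just constructed is small and depends on $(A,f)$. Fixed signals of ordinary size fail too, with $s$ in place of $D$.

**Theorem 2.** *Let $0<p\le1$ and $s\ge3$. Fix an $s$-sparse $x$ with $s$ entries of magnitude at least $\sigma/4$. If $k\le cK_p(s)$, then, with probability at least $1-C/s$, $x$ is not a minimizer of (1) for any $\lambda>0$.*

*Proof.* Let $S=\mathrm{supp}(x)$. Let $U$ consist of the unit vectors supported on $S$ with $\sum_{j\in S}\mathrm{sign}(x_j)|x_j|^{p-1}u_j=0$. This is the unit sphere of a subspace of dimension $s-1\ge2$, so Lemma 1 applies with $d$ a constant multiple of $s$. The computation for case (i) gives $h=tu$ with $L_\rho(h)<0$. Since $|h_j|\le1/4\le|x_j|$ on $S$, concavity and the definition of $U$ give $\|x-h\|_p^p\le\|x\|_p^p$. Thus $x-h$ has a strictly smaller objective than $x$. $\square$

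These obstructions are not information-theoretic. By general position, almost surely $f+Ah$ has at most $2s$ zeros for every nonzero $2s$-sparse $h$. An exhaustive search therefore recovers $x$ as soon as $k>2s$.

## 3. SUFFICIENT CONDITIONS

In this section $D\ge\log m$ and $1/m\le p\le\bar p<1$. Constants may depend on $\bar p$, but on nothing else. We write $L_p$ for $L_\rho$ with $\rho(u)=|u|^p$.

**Theorem 3.** *Let $D\ge\log m$ and $\theta^{1/10}\le p\le\bar p<1$. There is a $\lambda$ of order $s^{1-p/2}/K_p(D)$, not depending on $k$ or $\sigma$, with the following property. If $k\ge CK_p(D)$, then, with probability at least $1-Ce^{-D}$, every $s$-sparse $x$ is the unique minimizer of (1).*

We need two preliminary estimates. First, put $\omega(t)=t\sqrt{v(t)}$. For $0<\epsilon,t\le1$, (4) gives

$$v(\epsilon t)=v(t)+t^{2p-1}\int_\epsilon^1u^{2p-2}du\le2v(t)v(\epsilon).$$

Also $v(\epsilon)\le2\min\{\epsilon^{2p-2},\epsilon^{p-1}\log(2/\epsilon)\}$. Therefore

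$$\omega(\epsilon t)\le2\,\omega(t)\min\Big\{\epsilon^p,\ \epsilon^{(1+p)/2}\sqrt{\log(2/\epsilon)}\Big\}. \tag{10}$$

Second, an $m\times r$ standard Gaussian matrix has norm above $\sqrt m+\sqrt r+\xi$ with probability at most $e^{-\xi^2/2}$ [15]. For $r=\min\{n,\lceil s/\theta\rceil\}$, we have $r\le2m$ and $\log\binom nr\le2m$. So, with probability at least $1-e^{-m}$, all $r$-column submatrices of $A$ have norm at most $C\sqrt m$.

Split any $h$ into blocks $h^{(j)}$ of $r$ entries, in decreasing order of magnitude. Then $\|h^{(j+1)}\|_2\le r^{1/2-1/p}\|h^{(j)}\|_p$. On the event above, this and Hölder's inequality give, for all $h$,

$$\begin{aligned}\|Ah\|_2&\le C\sqrt m\,\big(\|h\|_2+(\theta/s)^{1/p-1/2}\|h\|_p\big),\\ \|Ah\|_p^p&\le Cm\big(\|h\|_2^p+(\theta/s)^{1-p/2}\|h\|_p^p\big).\end{aligned}\tag{11}$$

For $t>0$ and $R\ge1$, define

$$T(t,R)=\{h:\|h\|_2\le t,\ \|h\|_p^p\le(Rs)^{1-p/2}t^p\},\qquad B=p^{-2}m(R\theta)^{1-p/2}t^p.$$

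**Lemma 2.** *Fix $t>0$, $1\le R\le1/\theta$ and a set $I$ of rows. Let $\tilde f_i$, $i\in I$, be either all zero, or i.i.d. $N(0,1)$ and independent of $A$. Let $Z(h)$ be the sum $\sum_{i\in I}(|\tilde f_i+\langle a_i,h\rangle|^p-|\tilde f_i|^p)$ minus its expectation. With probability at least $1-Ce^{-4D}$,*

$$\sup_{T(t,R)}|Z|\le C\sqrt{|I|RD/p}\;t^p+CB. \tag{12}$$

*If the $\tilde f_i$ are Gaussian and $t\le1$, then with the same probability*

$$\sup_{T(t,R)}|Z|\le Cpm\sqrt{R\theta}\,\omega(t)+CB. \tag{13}$$

*Proof. Increments.* We use Bernstein's inequality [14, Theorem 2.10]: if independent variables satisfy $\sum_i\mathbb E|X_i|^r\le\frac{r!}2Wb^{r-2}$ for all integers $r\ge2$, then $|\sum_i(X_i-\mathbb EX_i)|\le\sqrt{2W\xi}+b\xi$ with probability at least $1-2e^{-\xi}$.

Let $\|h-h'\|_2\le2\delta$. For one row, write $\Delta=\langle a_i,h-h'\rangle$, $Y=\tilde f_i+\langle a_i,h'\rangle$ and $X=|Y+\Delta|^p-|Y|^p$. We always have $|X|\le|\Delta|^p$, so $\mathbb E|X|^r\le r!(C\delta^p)^r$.

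Now suppose that $\tilde f_i$ is Gaussian and $\delta\le1$. Given $a_i$, the density of $Y$ is at most $1$. Where $|Y|\le2|\Delta|$, (5) gives $|X|\le p(3|\Delta|)^p\,|\log|1+\Delta/Y||$. Elsewhere, $|X|\le2p|\Delta||Y|^{p-1}$. By integration and (4), $\mathbb E[X^2\mid a_i]$ is at most $Cp^2\omega(|\Delta|)^2$ if $|\Delta|\le1$, and at most $Cp^2|\Delta|^3$ otherwise. Using (10), the monotonicity of $v$, and $\omega(\delta)^2\ge\delta^2/2$, we get in both cases

$$\mathbb E[X^2\mid a_i]\le Cp^2\omega(\delta)^2(1+|\Delta|/\delta)^3.$$

Combined with $|X|\le|\Delta|^p$, this gives $\mathbb E|X|^r\le C\,r!\,p^2\omega(\delta)^2(C\delta^p)^{r-2}$.

Consequently, with probability at least $1-2e^{-\xi}$,

$$|Z(h)-Z(h')|\le C\sqrt{|I|\xi}\;\phi(\delta)+C\xi\delta^p. \tag{14}$$

Here we may always take $\phi(\delta)=\delta^p$. Under the hypotheses of (13), and for $\delta\le1$, we may take $\phi(\delta)=p\,\omega(\delta)$.

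*Nets.* Put $q=2p/(2-p)\in[p,2p]$. Define levels by $\tau_0=0$, $\tau_1=1$ and $\tau_{j+1}=\tau_j+\mu_j$, where $\mu_j=\min\{\tau_j,1/p\}$. The levels double until they reach $1/p$ and then advance in steps of $1/p$. Set

$$\delta_j=te^{-\tau_j},\qquad M_j=Rs\,e^{q\tau_j},\qquad\eta_j=\delta_j/\sqrt{M_j}.$$

Then $\eta_j^pM_j=(Rs)^{1-p/2}t^p$. For $h\in T(t,R)$, let $\pi_0h=0$. For $j\ge1$, obtain $\pi_jh$ by rounding each entry towards zero to a multiple of $\eta_j$. For all $j\ge0$,

$$\|h-\pi_jh\|_2\le\delta_j,\qquad\|h-\pi_jh\|_p\le\|h\|_p,$$

because the squared rounding error is at most $\eta_j^{2-p}\|h\|_p^p\le\delta_j^2$.

The integer vector $z=\pi_jh/\eta_j$ satisfies $\|z\|_0\le\|z\|_p^p\le M_j$ and $\|z\|_2^2\le e^{2\tau_j}M_j$. We count such vectors in two ways. With $\beta=\tau_j+\log(en/s)$, the bounds on $\|z\|_0$ and $\|z\|_2$ show that their number is at most

$$e^{(\beta+1)M_j}\Big(1+e^{-\beta}\sum_{l\ne0}\exp(-l^2e^{-2\tau_j})\Big)^n\le e^{(\beta+1)M_j+s}.$$

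With $\beta=(2/p)\log(en/s)$, the bound on $\|z\|_p$ and the inequality $|l|^p\ge1+p\log|l|$ show that it is at most

$$e^{\beta M_j}\Big(1+\sum_{l\ne0}e^{-\beta|l|^p}\Big)^n\le e^{\beta M_j}(1+4e^{-\beta})^n\le e^{\beta M_j+s}.$$

So $\pi_j$ takes at most $e^{H_j}$ values, where $H_j=4\mu_je^{q\tau_j}RD$. The sequence $H_j$ increases, and $H_j\ge4\tau_jD\ge4jD$.

*Chaining.* Let $J$ be the first $j\ge1$ with $e^{q\tau_j}R\theta\ge1$. Then $\delta_J^p\le(R\theta)^{1-p/2}t^p$. By (11),

$$|Z(h)-Z(\pi_Jh)|\le\|A(h-\pi_Jh)\|_p^p+m\delta_J^p\le CB.$$

For each $j\le J$, apply (14) with $\xi=3H_j$ to the at most $e^{2H_j}$ pairs $(\pi_jh,\pi_{j-1}h)$. With probability at least $1-Ce^{-4D}$,

$$\sup_{T(t,R)}|Z|\le C\sqrt{|I|}\sum_{j=1}^J\sqrt{H_j}\,\phi(\delta_{j-1})+C\sum_{j=1}^JH_j\delta_{j-1}^p+CB.$$

We have $\delta_{j-1}^p\le e\,\delta_j^p$, $q-p=pq/2$ and $e^{q\tau_{J+1}}\le e^4/(R\theta)$. Hence

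$$\sum_{j=1}^JH_j\delta_{j-1}^p\le CRDt^p\int_0^{\tau_{J+1}}e^{pq\tau/2}d\tau\le CB.$$

For $\phi(\delta)=\delta^p$, the first sum is at most

$$C\sqrt{RD}\,t^p\sum_{j\ge1}\sqrt{\mu_j}\,e^{-p(1-p)\tau_j/2}\le C\sqrt{RD/p}\;t^p,$$

since the levels below and above $1/p$ each contribute at most a geometric series. This proves (12).

For $\phi=p\,\omega$, use (10), $\mu_j\le1+2\tau_{j-1}$ and $e^{q\tau_j/2}\le e^{1+p\tau_{j-1}}$. The first sum is then at most

$$Cp\sqrt{RD}\,\omega(t)\sum_{j\ge0}(1+\tau_j)e^{-(1-p)\tau_j/2}\le Cp\sqrt{RD}\,\omega(t),$$

because consecutive levels differ by at least $1$. This proves (13). $\square$

**Lemma 3.** *With probability at least $1-Ce^{-D}$, the following holds for every $h\ne0$. Let $t=\|h\|_2$, and let $R\ge1$ be the least power of two with $h\in T(t,R)$. Then*

$$L_p(h)\ge c\,kt^p+c\,pm\min\{t^2,t^p\}-CB-Cpm\sqrt{R\theta}\,\omega(t), \tag{15}$$

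*where the last term is omitted if $t>1$.*

*Proof.* If $R\theta>1$, then (11) gives $|L_p(h)|\le\|Ah\|_p^p\le CB$. Also $mt^p\le B$, so (15) holds. From now on, let $R\theta\le1$. Then $RDt^p\le p^2B$.

Put $t_-=e^{-3D/(1-p)}$ and $t_+=60^{1/p}$. For every power of two $R\in[1,1/\theta]$, we apply Lemma 2 to the following choices:

- the clean rows, and separately all rows, with $\tilde f=0$ and $t=1$;
- the corrupted rows, with $\tilde f=f$ and every power of two $t\in[t_-,2t_+]$.

Since $1/p\le m\le e^D$, there are at most $Ce^{2D}$ applications. We also require (11), $\|f\|_2^2\le4m$, and $|f_i|\ge e^{-2D}$ on all corrupted rows. All of these hold together with probability at least $1-Ce^{-D}$.

Let $\nu\in[0.3,1]$ be the $p$-th absolute moment of $N(0,1)$. Let $I$ be the set of clean rows or the set of all rows. Homogeneity, (12) and the arithmetic–geometric mean inequality give, for every $t$,

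$$\sum_{i\in I}|\langle a_i,h\rangle|^p\ge\tfrac\nu2|I|t^p-CB. \tag{16}$$

Let $L'$ be the part of $L_p$ coming from the corrupted rows. For a fixed $h$,

$$\mathbb EL'(h)=\nu(m-k)\big((1+t^2)^{p/2}-1\big)\ge\tfrac{\nu p}4(m-k)\min\{t^2,t^p\}. \tag{17}$$

Suppose that $t_-\le t\le t_+$. Round $t$ up to a power of two, which at most doubles the error terms. If $t\le1$, use (13). If $t>1$, use (12), whose first term is at most half the right side of (17), plus $CB$. Now add (16) for the clean rows. Half of its main term suffices to replace $m-k$ by $m$, and (15) follows.

Suppose that $t>t_+$. Since $\|f\|_p^p\le2m$, (16) for all rows gives

$$L_p(h)\ge\|Ah\|_p^p-2\|f\|_p^p\ge0.08\,mt^p-CB,$$

which implies (15).

Finally, suppose that $t<t_-$. The inequality $\big||a+b|^p-|a|^p\big|\le|b||a|^{p-1}$ and (11) give

$$|L'(h)|\le e^{2D}\sqrt m\,\|Ah\|_2\le Ce^{3D}t\le Ct^p\le CB.$$

Also $pmt^2\le t^p\le B$. So (15) follows from (16) for the clean rows. $\square$

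*Proof of Theorem 3.* Write $K=K_p(D)$ and $t_*=t_p(D)$, so that $\sqrt\theta\,\omega(t_*)=t_*^2$. We bound the two negative terms in (15).

By (4),

$$B\le2p^{-3}\theta^{\kappa(p)-p/2}KR^{1-p/2}t^p\le CKR^{1-p/2}t^p.$$

The last step is immediate for $p\ge0.01$. For $p<0.01$, it follows from $\kappa(p)-p/2\ge0.3$ and $p\ge\theta^{1/10}$.

If $t\le t_*$, then (10) gives $\sqrt{R\theta}\,\omega(t)\le2\sqrt R\,t_*^{2-p}t^p$. If $t_*\le t\le1$, then $v(t)\le v(t_*)$, so for every $\epsilon\in(0,1)$,

$$\sqrt{R\theta}\,\omega(t)\le\sqrt R\,t_*t\le\epsilon t^2+\epsilon^{-1}R^{1-p/2}t_*^{2-p}t^p.$$

Choose $\epsilon$ so that the term $cpmt^2$ in (15) absorbs the quadratic part. We obtain constants $c_4,C_4$ such that, for all $h\ne0$,

$$L_p(h)\ge c_4kt^p-C_4KR^{1-p/2}t^p\ge(c_4k-C_4K)t^p-2C_4Ks^{p/2-1}\|h\|_p^p.$$

The second inequality uses the minimality of $R$.

If $x$ has support $S$ with $|S|\le s$, then

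$$\|x-h\|_p^p-\|x\|_p^p\ge\|h\|_p^p-2\|h_S\|_p^p\ge\|h\|_p^p-2s^{1-p/2}t^p.$$

Take $\lambda=s^{1-p/2}/(2C_4K)$. The objective of (1) at $x-h$ then exceeds its value at $x$ by at least $\lambda(c_4k-5C_4K)t^p$. This is positive when $k>5C_4K/c_4$. $\square$

The exponent $1/2$ misses the bound of Theorem 1(ii) by the factor $\log^{3/4}(m/D)$. The next example removes this factor by using a smaller exponent for small residuals and a larger one for large residuals.

**Theorem 4.** *Let $D\ge\log m$. Let $P$ be $0$ on $s$-sparse vectors and $\infty$ elsewhere, and let*

$$\rho(u)=|u/\sigma|^{3/4}+\theta^{1/8}|u/\sigma|^{1/4},$$

*an admissible loss of index $1/4$. If $k\ge Cm^{1/4}D^{3/4}$, then, with probability at least $1-Ce^{-D}$, every $s$-sparse $x$ is the unique minimizer of (3). The constants are absolute.*

*Proof.* Again take $\sigma=1$. We must show that $L_\rho=L_{3/4}+\theta^{1/8}L_{1/4}$ is positive at every nonzero $2s$-sparse $h$. Apply Lemma 3 to both exponents. In each case $R\le2$. For $p=3/4$ we have $\omega(t)\le Ct$, and for $p=1/4$ we have $\omega(t)\le Ct^{3/4}$.

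For $t>1$, this gives $L_\rho(h)\ge(c-C\theta^{5/8})mt^{3/4}>0$. For $t\le1$, write $t=r\sqrt\theta$ and $k=\Lambda m^{1/4}D^{3/4}$. Then

$$L_\rho(h)\ge D\big[c\Lambda r^{1/4}+cr^2-C(r+r^{3/4}+r^{1/4})\big].$$

The right side is positive for all $r>0$ once $\Lambda$ exceeds an absolute constant. $\square$

## 4. CHOICE OF THE EXPONENT

The constants in Theorems 1 and 3 do not deteriorate as $p$ decreases. We can therefore also compare exponents that vary with the size of the problem. Below, *success* means that, for some $\lambda$, every $s$-sparse signal is the unique minimizer of (1).

**Corollary 1.** *Consider a sequence of problems with $\theta\to0$ and $D\ge\log m$.*

*(a) Fix $p\in(0,1]$ with $p\ne1/2$, and fix $\beta\in(1/4,\kappa(p))$. For $k=\lceil D(m/D)^\beta\rceil$, the probability of success tends to $1$ with exponent $1/2$ and to $0$ with exponent $p$.*

*(b) Let $p\in(0,1]$ vary along the sequence. If $k=o(m^{1/4}D^{3/4})$ and the probability of success stays bounded away from zero, then $p=o(\theta^{1/12})$. Conversely, if $\theta^{1/10}\le p=o(\theta^{1/12})$, then the probability of success tends to $1$ for some $k=o(m^{1/4}D^{3/4})$.*

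*Proof.* Note that $D\to\infty$. Part (a) follows from Theorems 1 and 3 and the order of $K_p(D)$.

For (b), put $F=K_p(D)/(m^{1/4}D^{3/4})$ and $\Lambda=\log(1/\theta)$. By (4), $F\ge1/8$ for $p\ge1/4$. For $p\le1/4$, we have $\kappa(p)\ge1/3-p/7$, so

$$F\ge\tfrac p2e^{\Lambda(1/12-p/7)}.$$

This is at least $cp\,\theta^{-1/12}$ if $p\le1/\Lambda$, and at least $e^{\Lambda/21}/(2\Lambda)\ge c$ otherwise. Hence $F\ge c\min\{1,p\,\theta^{-1/12}\}$ for every $p$, and Theorem 1 gives the first claim.

For the converse, $p\le1/4$ implies $v(t)\le2t^{2p-1}$. It follows that $K_p(D)\le2pD\theta^{-1/3}$, that is, $F\le2p\,\theta^{-1/12}$. Now apply Theorem 3. $\square$

The proofs also explain why $1/2$ is special. A perturbation of size $t$ costs about $kt^p$ on the clean rows, which favors small $p$. Its gain on the corrupted rows is governed by $\int_t^1\rho'(u)^2du$. For $\rho(u)=|u|^p$, this integral stays bounded as $t\to0$ exactly when $p>1/2$. Below $1/2$, errors that happen to lie near zero attract the minimizer, and this outweighs the sharper cusp on the clean rows.

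## 5. CONCLUSIONS

For Gaussian measurements and Gaussian corruptions, with $D\ge\log m$ and $m/D$ large, we found the order of the number of clean measurements required by the nonconvex program of [1]. The best fixed exponent is $1/2$. It is within a logarithmic factor of the optimum $m^{1/4}D^{3/4}$ over all penalties and all admissible losses of index at least $1/4$.

The results concern global minimizers. They do not show that the reweighted least squares solver used in [1] finds them, and they do not identify leading constants. The upper bound for $p<(D/m)^{1/10}$ and other error distributions are not treated here.
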